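# Finding and Lifting Facets of the Elementary Closure in Varying Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

In fixed dimension, the elementary closure $P'$ of a rational polyhedron $P$ can be computed in polynomial time. In varying dimension, separation over $P'$ is NP-hard. We ask whether a facet of $P'$ can be found nevertheless. If $P$ is a full-dimensional pointed rational cone with a fractional apex, we compute a facet of $P'$ that cuts off the apex in polynomial time in varying dimension. For rational polyhedra we show that exact sequential lifting of facets with respect to $P'$ is polynomial, provided that each face in the lifting sequence has the same dimension as its closure. In contrast, finding any facet that cuts off the apex of a simplicial cone is NP-hard for the $t$-th closure with any fixed $t\ge2$, for the split closure, and for the integer hull. For the elementary closure itself, the problem becomes NP-hard when the cone is replaced by a simplex with a given fractional vertex. Recognizing the facets of $P'$ is coNP-complete already for simplicial cones.

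## 1 Introduction

Let $P=\{x\in\mathbb R^n\mid Ax\le b\}$ be the linear relaxation of an integer program, and let $P_I$ be the convex hull of its integral points. If $c\in\mathbb Z^n$ and $c^Tx\le\beta$ is valid for $P$, then the *Gomory-Chvátal cut* $c^Tx\le\lfloor\beta\rfloor$ is valid for $P_I$ (Gomory 1958, Chvátal 1973). All these cuts together define the *elementary closure* $P'$. For rational $P$ it is a rational polyhedron, and the iterated closures $P^{(t)}$ reach $P_I$ after finitely many steps (Schrijver 1980).

Bockmayr & Eisenbrand (1999) showed how to compute all facets of $P'$ in polynomial time when $n$ is fixed. For varying $n$, separation over $P'$ is NP-hard (Eisenbrand 1999). For this case they considered a simplicial cone, as given by an optimal simplex tableau. They encoded its cuts by the integral points of a polytope $Q$, and they computed in polynomial time a vertex of $Q_I$ whose cut is maximally violated by the apex. Every facet of $P'$ is represented by a vertex of $Q_I$. As they point out, the converse fails.

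The difference can be large. For odd $d\ge5$, consider the half-line $dx\le(d+1)/2$. Its closure is $x\le0$, while the strongest of its maximally violated cuts is only $x\le\frac12-\frac1{2d-4}$. This leads to the question studied here: *can one find, in polynomial time in varying dimension, a facet of $P'$ that cuts off the apex?*

Our contributions fall into three parts.

First, the answer is yes. For a simplicial cone with a fractional apex, such a facet can be found at the cost of the algorithm of Bockmayr and Eisenbrand, plus $n$ continued fraction expansions (Theorem 3).

Second, we prove a lifting theorem for rational polyhedra. Let $F_r\subset\dots\subset F_n=P$ be faces with $\dim F_i=\dim F_i'=i$ and $r\ge1$. Then any given facet of $F_r'$ can be lifted to a facet of $P'$ in polynomial time (Theorem 7). Each lifting coefficient is the optimum of a fractional linear program over the closure of a face. It can be computed because the lifted facet is itself a single cut, which has only two unknown integer parameters. As a consequence, the first result extends to full-dimensional pointed cones with any number of inequalities, and from the apex to points on faces of fixed dimension (Theorem 8).

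Third, we show where tractability ends. For a simplicial cone, finding *any* facet that cuts off the apex is NP-hard for each fixed higher closure, for the split closure, and for the integer hull (Theorem 11). The facets of $P'$ are hard to recognize and to enumerate (Theorem 13). With $n+1$ inequalities instead of $n$, it is NP-hard to find a facet of $P'$ that cuts off a given vertex (Theorem 14).

Several earlier methods select strong cuts by integer linear algebra. Ceria, Cornuéjols & Dawande (1995) combine tableau rows so that the right-hand side becomes large and the coefficients small. Caprara, Fischetti & Letchford (2000) separate maximally violated mod-$k$ cuts, and Letchford (2002) separates totally tight cuts. Aliev & Letchford (2014) use the geometry of numbers to choose a good multiple of a given multiplier vector. We are not aware of an earlier polynomial method that guarantees a facet of $P'$ for every simplicial cone in varying dimension.

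Sequential lifting goes back to Padberg (1973). With respect to $P_I$ it is polynomial in special cases (Zemel 1989), but NP-hard in general, even for cover inequalities of knapsack polytopes (Chen & Dai 2021). Rotating a hyperplane about a ridge is the gift-wrapping step of Chand & Kapur (1970), and it has been used for cut generation by Chvátal, Cook & Espinoza (2013). What is new here is that the rotation can be carried out exactly over $P'$ without an optimization oracle for $P'$.

## 2 Notation and definitions

All polyhedra are rational and are given as $P(A,b)=\{x\mid Ax\le b\}$ with integral $A$ and $b$. Running times refer to the binary encoding length, and $n$ is part of the input. A search problem is called *NP-hard* if a polynomial algorithm for it would imply $\mathsf P=\mathsf{NP}$. We write $e_i$ for the unit vectors and $\mathbf 1$ for the all-ones vector. Schrijver (1986) is our reference for polyhedra, the Hermite normal form and continued fractions.

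An *integral function* is an affine function $f(x)=\delta-c^Tx$ with $c\in\mathbb Z^n$ and $\delta\in\mathbb Z$. It is *primitive* if $\gcd(c_1,\dots,c_n,\delta)=1$. We call $f$ a *cut* for $P$ if $f>-1$ on $P$. In this notation,

$$P'=\{x\mid f(x)\ge0\text{ for all cuts }f\text{ for }P\}.$$

Two classical facts will be used (Schrijver 1980; Schrijver 1986, Chapter 23). The closure of $P(A,b)$ is described by $Ax\le b$ and the finitely many inequalities

$$\lambda^TAx\le\lfloor\lambda^Tb\rfloor,\qquad 0\le\lambda<\mathbf 1,\quad\lambda^TA\text{ integral}.\tag{1}$$

Moreover, every face $F$ of $P$ satisfies

$$F'=P'\cap F.\tag{2}$$

A function $f$ *defines a facet* of a polyhedron if the inequality $f\ge0$ does. Suppose that $f$ defines a facet of a full-dimensional polyhedron $R$ and is a sum of affine functions that are nonnegative on $R$. Then each summand vanishes on the facet, so it is a nonnegative multiple of $f$.

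The next observation is well known. It underlies, for example, the rank criteria of Hartmann, Queyranne & Wang (1999).

**Proposition 1.** *Let $P=P(A,b)$, let $P'$ be full-dimensional, and let $f$ be a primitive integral function that defines a facet of $P'$. Then $f$ is a cut for $P$, and its coefficients have absolute value at most $N=1+\sum_{i,j}|a_{ij}|+\sum_i|b_i|$.*

*Proof.* A positive multiple $kf$ occurs among the inequalities $Ax\le b$ and (1). Since $f$ is primitive, $k$ is an integer. The function $kf$ is a cut with coefficients bounded by $N$, and the same follows for $f$. $\square$

If a rational affine subspace contains no integral point, then some integral function is constant and fractional on it. Every polyhedron in it then has empty closure. Otherwise the Hermite normal form yields *integral coordinates*, that is, an affine bijection onto some $\mathbb R^k$ that maps the integral points of the subspace onto $\mathbb Z^k$. This takes polynomial time, and closures may be computed in these coordinates.

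A *cone* is a full-dimensional polyhedron $P(A,b)$ such that $Ax=b$ has a unique solution $\hat x$, the *apex*. It is *simplicial* if $A$ is square. If the affine hull of a face $F$ of a cone contains an integral point, then the integral points of $F$ span this hull, so $\dim F'=\dim F$. For a polyhedron $R$ with $P_I\subseteq R\subseteq P$, we call a facet of $R$ *nontrivial* if it cuts off the apex. All other facets of $R$ lie in facets of $P$.

The *split closure* of $P$ is the intersection, over all integral functions $\pi$, of the sets

$$P_\pi=\operatorname{conv}\{x\in P\mid\pi(x)\le0\text{ or }\pi(x)\ge1\}.$$

It is a rational polyhedron between $P_I$ and $P'$ (Cook, Kannan & Schrijver 1990).

## 3 A facet of the elementary closure of a simplicial cone

Let $P=P(A,b)$ be a simplicial cone whose apex $\hat x$ is not integral. Put $d=|\det A|$, and use the slacks $s=b-Ax$ as coordinates. Since $dA^{-1}$ is integral, the integral functions are exactly the functions $(\mu^Ts-\nu)/d$ with $(\nu,\mu)$ in the lattice

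$$\Lambda=\{(\nu,\mu)\in\mathbb Z^{1+n}\mid\mu^TA\equiv0,\ \mu^Tb\equiv\nu\pmod d\}.$$

Note that $d\,\mathbb Z^{1+n}\subseteq\Lambda$. Such a function is a cut violated by $\hat x$ if and only if $\mu\ge0$ and $1\le\nu\le d-1$. Hence $P'$ is given by $s\ge0$ and the inequalities $\beta^Ts\ge1$, where $\beta$ runs through

$$V=\{\mu/\nu\mid(\nu,\mu)\in\Lambda,\ \mu\ge0,\ 1\le\nu\le d-1\}.$$

Reducing $\mu$ modulo $d$ does not increase any component. So the finite subset $V_0$ obtained from $\mu\in\{0,\dots,d-1\}^n$ suffices to describe $P'$, and it contains the lexicographic minimum $\alpha$ of $V$.

Bockmayr and Eisenbrand first maximize $\nu$ and then minimize $\mu$ lexicographically. We minimize the quotient instead.

**Proposition 2.** *The inequality $\alpha^Ts\ge1$ defines a nontrivial facet of $P'$.*

*Proof.* We have $\alpha\ne0$, because $\mu=0$ forces $d\mid\nu$. For small $\varepsilon>0$, let $s=(1,\varepsilon,\dots,\varepsilon^{n-1})^T$. Then $\alpha$ is the unique minimizer of $\beta^Ts$ over $V_0$. The positive vector $s/(\alpha^Ts)$ thus satisfies the inequality of $\alpha$ with equality, and all other inequalities of the description strictly. $\square$

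To compute $\alpha$ we start from a triangular basis $w,\kappa^1,\dots,\kappa^n$ of $\Lambda$. Here the $\nu$-component of $w$ is a positive divisor of $d$. The vector $\kappa^i$ has $\nu=\mu_1=\dots=\mu_{i-1}=0$, and its component $\mu_i$ is a positive divisor $p_i$ of $d$. As $\hat x$ is not integral, the $\nu$-component of $w$ is less than $d$. We take its other components in $\{0,\dots,d-1\}$.

Modulo $d$, the lattice $\Lambda$ is the kernel of a square matrix over $\mathbb Z_d$. The Howell normal form of this kernel, with $d$ times a unit vector inserted for each missing pivot, is a basis as required (Bockmayr & Eisenbrand 1999, Section 5.1). It can be computed with $\mathrm O(n^\omega)$ arithmetic and extended gcd operations in $\mathbb Z_d$, where $\mathrm O(n^\omega)$ is the cost of matrix multiplication (Storjohann & Mulders 1998).

Now perform the following step for $i=1,\dots,n$.

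> Let $w=(\nu,\mu)$. Find the largest fraction $l/k$, in lowest terms, such that $l/k\le\mu_i/p_i$ and $1\le k\le(d-1)/\nu$. Replace $w$ by $kw-l\kappa^i$ and reduce its components modulo $d$.

The fraction $l/k$ is a best approximation from below with bounded denominator. It is a convergent or an intermediate fraction of $\mu_i/p_i$, and it can be read off from the continued fraction expansion.

**Theorem 3.** *Let $P=P(A,b)$ be a simplicial cone with a nonintegral apex, and let $d=|\det A|$ be given. A facet of $P'$ that cuts off the apex can be computed with $\mathrm O(n^\omega)$ operations in $\mathbb Z_d$ and $n$ continued fraction expansions of quotients of integers from $\{0,\dots,d\}$.*

*Proof.* Let

$$\Lambda_i=\{(\nu',\mu')\in\Lambda\mid\mu'_j=\alpha_j\nu'\text{ for }j=1,\dots,i\}.$$

We claim that after step $i$ the vectors $w,\kappa^{i+1},\dots,\kappa^n$ form a basis of $\Lambda_i$, and that $1\le\nu\le d-1$. This holds for $i=0$. Assume it for $i-1$.

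An element of $\Lambda_{i-1}$ has the form $k'w-l'\kappa^i$ plus an integral combination of $\kappa^{i+1},\dots,\kappa^n$. It satisfies $\nu'=k'\nu$ and $\mu'_i=k'\mu_i-l'p_i$. If $\nu'>0$, its components $\mu'_j$ with $j<i$ are nonnegative. Those with $j>i$ can be made nonnegative by adding multiples of $d$. Therefore

$$\alpha_i=\min\Big\{\frac1\nu\Big(\mu_i-\frac{l'}{k'}\,p_i\Big)\ \Big|\ 1\le k'\le\frac{d-1}\nu,\ \frac{l'}{k'}\le\frac{\mu_i}{p_i}\Big\}=\frac1\nu\Big(\mu_i-\frac lk\,p_i\Big).$$

It follows that an element of $\Lambda_{i-1}$ lies in $\Lambda_i$ if and only if $l'k=k'l$. As $\gcd(k,l)=1$, this means that $(k',l')$ is an integral multiple of $(k,l)$. So $kw-l\kappa^i,\kappa^{i+1},\dots,\kappa^n$ is a basis of $\Lambda_i$.

Reducing the components $\mu_j$ with $j>i$ modulo $d$ changes the first basis vector by an integral combination of the others. The remaining components are already reduced. Indeed $k\nu\le d-1$, and a component $\mu_j\ge d$ with $j\le i$ could be decreased by $d$, contrary to the minimality of $\alpha$. This proves the claim.

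For $i=n$ we obtain $\mu/\nu=\alpha$, and Proposition 2 applies. Each step takes one continued fraction expansion and $\mathrm O(n)$ operations in $\mathbb Z_d$. $\square$

*Remark 4.* For the half-line of the introduction we have $w=(1,2)$ and $\kappa^1=(0,d)$. The maximal violation $\nu=d-1$ requires $\mu\equiv d-2\pmod d$, and $\mu=d-2$ gives $(d-2)x\le(d-3)/2$. Our algorithm finds $l=1$ and $k=(d+1)/2$. It returns $w=((d+1)/2,\,1)$, which is the facet $x\le0$. Thus it can happen that no maximally violated cut defines a facet.

## 4 Lifting facets for rational polyhedra

The algorithm above fixes one coefficient at a time by solving a problem in two integer variables. We now show that this idea does not depend on $P$ being a cone.

### 4.1 Sequential lifting

Consider a single lifting step. Let $G=P(A,b)\subseteq\mathbb R^i$, $i\ge2$, be a full-dimensional polyhedron on which $x_i\ge0$. Let $F=G\cap\{x_i=0\}$, and assume that $\dim F'=i-1$. The dimension of $G'$ can then be determined by linear programming.

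**Proposition 5.** *The closure $G'$ is full-dimensional if and only if $G$ contains a point with $x_i\ge1$.*

*Proof.* If there is no such point, then $-x_i$ is a cut and $G'\subseteq F$.

Conversely, suppose that $G'$ is not full-dimensional. By (2), $G'=F'$. Take a relative interior point $p$ of $F'$. No point $p+\varepsilon e_i$ with $\varepsilon>0$ lies in $G'$. Hence some cut $g$ in a finite description of $G'$ vanishes at $p$ and has a negative coefficient of $x_i$. Since $g\ge0$ on $F'$, it vanishes on the whole hyperplane $x_i=0$. Thus $g=-kx_i$ with an integer $k\ge1$, and $x_i<1$ on $G$. $\square$

Assume now that $G'$ is full-dimensional. Let $f=\delta-c^Tx$, with $c_i=0$, be a primitive integral function that defines a facet of $F'$. Its *lifting coefficient* is

$$\gamma^*=\sup\{-f(x)/x_i\mid x\in G',\ x_i>0\}.$$

This is the least $\gamma$ for which $f+\gamma x_i\ge0$ is valid for $G'$.

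**Proposition 6.** *The function $f+\gamma^*x_i$ defines a facet of $G'$, and*

$$\gamma^*=\min\{\,l/k\mid k,l\in\mathbb Z,\ k\ge1,\ kf+lx_i\text{ is a cut for }G\,\}.\tag{3}$$

*The number $\gamma^*$ can be computed in polynomial time.*

*Proof.* By (2), $F'$ is a facet of $G'$. The face $F'\cap\{f=0\}$ has dimension $i-2$, so it lies in exactly one other facet of $G'$. Let $g$ be the primitive integral function that defines this other facet.

Since $g$ vanishes wherever $f=x_i=0$, we have $g=kf+lx_i$ with real $k$ and $l$. Here $k>0$, because $f$ and $g$ are nonnegative and not identically zero on $F'$. Both $k$ and $l$ are integers, because $g$ is integral and $f$ is primitive. The facet defined by $g$ contains a point with $x_i>0$, so $\gamma^*=l/k$.

By Proposition 1, $g$ is a cut for $G$, and $k,|l|\le N$. Since every cut is valid for $G'$, equation (3) follows.

Let $\Delta\ge1$ be an integer of polynomial size that bounds the absolute values of the subdeterminants of $A$. The minimum of an integral function over $G$, if finite, is a fraction with denominator at most $\Delta$. So it exceeds $-1$ if and only if it is at least $-1+1/\Delta$. By (3) and linear programming duality, a rational number $\gamma$ satisfies $\gamma\ge\gamma^*$ if and only if the system

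$$\begin{aligned}\lambda^TA&=kc^T-le_i^T,\\ \lambda^Tb&\le k\delta+1-1/\Delta,\\ \lambda\ge0,\quad k&\ge1,\quad l\le\gamma k,\qquad k,l\in\mathbb Z\end{aligned}\tag{4}$$

has a solution.

System (4) is the usual mixed-integer model of a cut (cf. Fischetti & Lodi 2007), but it has only two integer variables. Mixed-integer feasibility with a fixed number of integer variables is decidable in polynomial time (Lenstra 1983, Section 5). Binary search in $[-N,N]$ locates $\gamma^*$ in an interval shorter than $1/N^2$ with $\mathrm O(\log N)$ such tests. This interval contains only one fraction with denominator at most $N$, which is found by continued fractions. $\square$

**Theorem 7.** *Let $P\subseteq\mathbb R^n$ be a rational polyhedron, and let $F_r\subset F_{r+1}\subset\dots\subset F_n=P$, $r\ge1$, be given faces with $\dim F_i=\dim F_i'=i$. Let $f$ be a given rational affine function that defines a facet of $F_r'$. Then one can compute in polynomial time a cut $g$ for $P$ that defines a facet of $P'$ and agrees with a positive multiple of $f$ on the affine hull of $F_r$.*

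*Proof.* Since $F_r'\ne\emptyset$, the affine hull of $F_r$ contains an integral point. Translate such a point to the origin.

Choose $n-r$ linearly independent equations such that, for each $i$, the first $n-i$ of them define the affine hull of $F_i$. Bring their matrix into Hermite normal form and reverse the order of the new variables. After this unimodular transformation, the affine hull of $F_i$ is $\mathbb R^i\times\{0\}$ for all $i\ge r$. Changing signs, we may assume that $x_i\ge0$ on $F_i$ for $i>r$.

Restrict $f$ to $\mathbb R^r$ and make it primitive. For $i=r+1,\dots,n$, apply Proposition 6 with $G=F_i$ and $F=F_{i-1}$, and make the lifted function primitive. Each $F_i$ is described by the first $i$ columns of one transformed matrix. So Proposition 1 bounds the sizes of all intermediate functions by one polynomial, and it shows that the last function is a cut for $P$. $\square$

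Once $\dim F_r'=r$ is known, Proposition 5 lets us check the other hypotheses along the way.

The hypotheses hold automatically for the coordinate faces of a polyhedron $P\subseteq\mathbb R^n_+$ that contains $0,e_1,\dots,e_n$. For such a polyhedron, any given facet of the closure on a subset of the variables can be lifted exactly, in any prescribed order of the other variables. This covers packing polytopes that contain the unit vectors, although optimizing over the closure of a packing polytope is NP-hard (Eisenbrand, Fiorini, Rohwedder & Wei 2026).

### 4.2 Cones with any number of inequalities

For cones, the facet from which the lifting starts can be computed as well.

**Theorem 8.** *Fix $k\ge0$. Let $P$ be a cone and let $x^*$ be a rational point on a face of $P$ of dimension at most $k$. In polynomial time one can either assert that $x^*\in P'$ or find a facet of $P'$ that cuts off $x^*$. In particular, a nonintegral apex can be cut off by a facet of $P'$ in polynomial time.*

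*Proof.* Let $F_j$ be the smallest face containing $x^*$, where $j=\dim F_j\le k$. By linear programming, extend it to a chain of faces $F_j\subset\dots\subset F_n=P$ with $\dim F_i=i$. Let $r\ge j$ be the first index for which the affine hull of $F_r$ contains an integral point. Then $\dim F_i'=i$ for all $i\ge r$.

Suppose that $r>j$. In integral coordinates on the affine hull of $F_r$, the facet $F_{r-1}$ of $F_r$ is defined by an inequality $c^Tx\le\beta$, where $c$ is integral with coprime entries and $\beta\notin\mathbb Z$. Then $f=\lfloor\beta\rfloor-c^Tx$ is a cut for $F_r$, and $f(x^*)<0$.

The hyperplane $f=0$ contains integral points. Its intersection with $F_r$ is nonempty, so it contains a translate of the $(r-1)$-dimensional recession cone of $F_{r-1}$. Therefore this intersection contains $r$ affinely independent integral points, and $f$ defines a facet of $F_r'$. Lift it by Theorem 7.

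Suppose that $r=j$. If $j=0$, then $x^*$ is integral and lies in $P'$. Otherwise compute all facets of $F_j'$ with the algorithm of Bockmayr & Eisenbrand (1999, Section 4), which is polynomial because $j\le k$. If $x^*$ satisfies all of them, then $x^*\in F_j'\subseteq P'$. If not, lift a violated one. $\square$

**Corollary 9.** *Fix $k\ge1$. For a simplicial cone $P$, one can compute in polynomial time $k$ distinct nontrivial facets of $P'$, or all of them if there are fewer than $k$.*

*Proof.* Let $R$ be the intersection of $P$ with the $\ell<k$ facet inequalities found so far. It has at most $\binom{n+\ell}{\ell}$ vertices, each on a face of $P$ of dimension at most $\ell$. Apply Theorem 8 to all of them. Either we find a new facet, or all vertices lie in $P'$. In the second case $R=P'$, since both polyhedra have the recession cone of $P$. $\square$

## 5 Where finding facets becomes hard

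A facet-finding algorithm may return whichever facet it likes. To prove hardness, we therefore build instances with a distinguished inequality. For one answer to an NP-complete problem, it is the only admissible output. For the other answer, it is not admissible.

### 5.1 Stronger relaxations of a simplicial cone

We use three known NP-complete problems on simplices.

i. Does a rational simplex contain an integral point? This includes the solvability of a knapsack equation in nonnegative integers (Schrijver 1986, Chapter 18).

ii. Is the elementary closure of a rational simplex empty (Cornuéjols, Lee & Li 2020)?

iii. Does a simplex with integral vertices have *width one*, i.e., does some integral function map its vertices onto $\{0,1\}$ (Sebő 1999)?

Passing to integral coordinates, we may assume that the simplices are full-dimensional. We first extend ii) to higher closures, by an argument in the style of Chvátal, Cook & Hartmann (1989).

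**Proposition 10.** *For each fixed $j\ge1$, it is NP-hard to decide whether $T^{(j)}=\emptyset$ for a full-dimensional rational simplex $T$.*

*Proof.* Given $T\subseteq\mathbb R^k$, we construct in polynomial time a simplex $U$ such that $U^{(j+1)}=\emptyset$ if and only if $T^{(j)}=\emptyset$. The assertion then follows from ii) by induction.

Compute a cube $x_0+\rho[-1,1]^k\subseteq T$ with $\rho>0$, and an integer $K\ge2$ with $(K-1)\rho\ge2(j+1)$. Let $U\subseteq\mathbb R^{2k+1}$ be the convex hull of

$$\{(Kx,x,0)\mid x\in T\}\quad\text{and}\quad\{(x',Kx',1)\mid x'\in T\},$$

and call the last coordinate $z$. This is a full-dimensional simplex. In integral coordinates, its faces $z=0$ and $z=1$ are copies of $T$.

If $T^{(j)}=\emptyset$, then (2) shows that $0<z<1$ on $U^{(j)}$. Hence $U^{(j+1)}=\emptyset$.

Suppose that $T^{(j)}\ne\emptyset$. For $0\le i\le j+1$, let $\Omega_i$ be the set of midpoints of $(Kx,x,0)$ and $(x',Kx',1)$ with

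$$x,x'\in x_0+\Big(\rho-\frac{2i}{K-1}\Big)[-1,1]^k.$$

These sets are nonempty and $\Omega_0\subseteq U$. We show $\Omega_i\subseteq U^{(i)}$ by induction. Let $f$ be a cut for $U^{(i-1)}$ and let $p\in\Omega_i$.

Assume first that $f$ depends only on $z$. By (2), $U^{(i-1)}$ has points with $z=0$ and with $z=1$. There $f$ is integral and greater than $-1$, hence nonnegative. So $f(p)\ge0$.

Otherwise, the first two blocks $c_1,c_2$ of coefficients of $f$ are not both zero. As a function of $(x,x')$, the value of $f$ at the midpoint has the coefficient vectors $(Kc_1+c_2)/2$ and $(c_1+Kc_2)/2$. One of their entries has absolute value at least $(K-1)/2$. Moving the corresponding coordinate by $2/(K-1)$ leads to a point of $\Omega_{i-1}$ at which $f\le f(p)-1$. Since $f>-1$ at that point, $f(p)>0$. $\square$

**Theorem 11.** *Given a simplicial cone $C$ with a nonintegral apex, it is NP-hard to find a nontrivial facet of*

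*a) the integer hull $C_I$,*

*b) the closure $C^{(t)}$, for each fixed $t\ge2$,*

*c) the split closure of $C$.*

*Proof.* We use cones in the variables $(x,z)\in\mathbb R^k\times\mathbb R$ whose apex has $z>0$ and whose edges meet the hyperplane $z=0$ in integral points. Then $C_0=C\cap\{z\le0\}$ is an integral polyhedron.

Let $R$ be one of the three polyhedra of the theorem, so that $C_0\subseteq R\subseteq C$. If $z\le0$ is valid for $R$, then $R=C_0$, and $z\le0$ is its only nontrivial facet. Otherwise $z\le0$ is not a facet. Hence any nontrivial facet tells us whether $z\le0$ is valid for $R$. It remains to show that deciding this is hard.

For a) and b), let $T\subseteq\mathbb R^k$ be a full-dimensional simplex whose vertices have the common denominator $D$. Put $\varepsilon=1/(3D-1)$ and

$$C=\{(\rho y,\ 1+\varepsilon-\rho\varepsilon)\mid y\in T,\ \rho\ge0\}.$$

The apex is $(0,1+\varepsilon)$. The section at $z=1$ is $T$, and the section at $z=0$ is the integral simplex $3DT$. As $\varepsilon<1$, the inequality $z\le0$ is valid for $C_I$ if and only if $T$ contains no integral point. With i), this proves a).

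For b), note that $z\le1$ is valid for $C'$. We claim that

$$C'\cap\{z=1\}=T'\times\{1\}.\tag{5}$$

A cut for $C$ restricts to a cut for $T$, which gives the inclusion $\supseteq$.

Conversely, let $f$ be a cut for $T$ and let $m$ be its minimum on $T$. Then $m\ge-1+1/D$. Let $l$ be the least integer with $m-f(0)+l\varepsilon\ge0$. At the point of $C$ with parameters $y$ and $\rho$, the integral function $f(x)+l(1-z)$ has the value

$$f(0)-l\varepsilon+\rho\,(f(y)-f(0)+l\varepsilon)\ \ge\ f(0)-l\varepsilon\ >\ m-\varepsilon\ >\ -1.$$

So it is a cut for $C$ that restricts to $f$. This proves (5).

From (5) and (2) we obtain $C^{(t-1)}\cap\{z=1\}=T^{(t-1)}\times\{1\}$. Thus $-z$ is a cut for $C^{(t-1)}$ if and only if $T^{(t-1)}=\emptyset$. If $-z$ is such a cut, then $z\le0$ is valid for $C^{(t)}$. If $z\le0$ is valid for $C^{(t)}$, then it defines a facet, and $-z$ is a cut for $C^{(t-1)}$ by Proposition 1. Now b) follows from Proposition 10.

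For c), let $S\subseteq\mathbb R^k$ be a full-dimensional simplex with integral vertices and barycenter $p$. We may assume that $p$ is not integral, since otherwise $S$ does not have width one. Let $C$ be the cone with apex $v=(p,1)$ whose edges pass through the vertices $u_0,\dots,u_k$ of $S\times\{0\}$.

If $\pi(x)$ maps the vertices of $S$ onto $\{0,1\}$, then $0<\pi<1$ at $v$, and hence at every point of $C$ with $z>0$. So $z\le0$ is valid for the split closure.

Suppose that $S$ does not have width one, and let $\pi(x,z)$ be any integral function. All $u_i$ lie in $C_\pi$. We show that $C_\pi$ also contains one of the midpoints $m_i=(v+u_i)/2$.

This is clear if $v\in C_\pi$. Otherwise $0<\pi(v)<1$. Then $\pi$ is not constant on the hyperplane $z=0$, since that would make $\pi(v)$ an integer. As $S$ does not have width one, some $u_i$ satisfies $\pi(u_i)\ge2$ or $\pi(u_i)\le-1$. Consequently $\pi(m_i)>1$ or $\pi(m_i)<0$.

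For small $\theta>0$, the point $(p,\theta)$ lies in all $k+1$ pyramids $\operatorname{conv}(u_0,\dots,u_k,m_i)$. So it lies in the split closure, and $z\le0$ is not valid. With iii), this proves c). $\square$

### 5.2 Recognizing facets

The last two reductions use one lattice. Consider an instance of the NP-complete problem ONE-IN-THREE 3SAT without negated literals (Garey & Johnson 1979, problem LO4), with $r$ variables. Introduce unknowns $\xi_0,\dots,\xi_{2r}$ and the equations

$$\xi_{r+j}=2\xi_j-\xi_0\quad(j=1,\dots,r),\qquad\xi_{j_1}+\xi_{j_2}+\xi_{j_3}=\xi_0\quad\text{for each clause }\{j_1,j_2,j_3\}.$$

Write this system as $E\xi=0$. Over $\{-1,0,1\}$, its only solution with $\xi_0=0$ is the zero vector. Its solutions with $\xi_0=1$ correspond to the satisfying assignments.

Let $n=2(2r+1)$, and write vectors in $\mathbb Z^n$ as $y=(y^+,y^-)$, with both halves indexed by $0,\dots,2r$. Let $By$ consist of $E(y^+-y^-)$ and the numbers

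$$(y^+_j+y^-_j)-(y^+_0+y^-_0),\qquad j=1,\dots,2r.$$

The entries of $B$ have absolute value at most $2$, and $B\mathbf 1=0$. Define

$$Y=\{y\in\mathbb Z^n\mid By\equiv0\ (\mathrm{mod}\ 3n),\ \ \mathbf 1^Ty\equiv0\ (\mathrm{mod}\ 2n)\}.$$

This lattice contains $2\cdot\mathbf 1$ and the vectors $q^i=3ne_i-\mathbf 1$, but not $\mathbf 1$. A *witness* is a nonzero $y\in Y$ with $y\ge-\mathbf 1$ and $\mathbf 1^Ty=0$. Put $\varphi(y)=y^+_0-y^-_0$.

**Proposition 12.** *A witness exists if and only if the instance is satisfiable. If $y$ is a witness, then so is $-y$, and $\varphi(y)=\pm2$. Every other nonzero $y\in Y$ with $y\ge-\mathbf 1$ satisfies $\mathbf 1^Ty\ge2n$ and is a nonnegative combination of $q^1,\dots,q^n$.*

*Proof.* Let $y\in Y$ be nonzero with $y\ge-\mathbf 1$. Then $\sigma=\mathbf 1^Ty/(2n)$ is an integer and is at least $-1/2$, so $\sigma\ge0$. If $\sigma\ge1$, then

$$y=\sum_i\frac{y_i+\sigma}{3n}\,q^i$$

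is a nonnegative combination.

If $\sigma=0$, then $y+\mathbf 1$ is nonnegative with sum $n$. So the entries of $By=B(y+\mathbf 1)$ have absolute value at most $2n$, and the congruence forces $By=0$. The sums $y^+_j+y^-_j$ are therefore all equal, and hence zero. It follows that $y=(\xi,-\xi)$ for a nonzero solution $\xi\in\{-1,0,1\}^{2r+1}$ of $E\xi=0$, and so $\xi_0=\pm1$. Conversely, every such solution gives a witness. $\square$

It is convenient to specify an instance by prescribing its integral functions. Let $\mathcal L$ be a full-rank lattice of rational affine functions whose constant members are exactly the integers. In polynomial time, the constant $1$ can be extended to a basis of $\mathcal L$. If we take the other basis elements as coordinates, then $\mathcal L$ becomes the set of all integral functions.

**Theorem 13.** *For simplicial cones $P$, it is coNP-complete to decide whether a given cut defines a facet of $P'$. Unless $\mathsf P=\mathsf{NP}$, the facets of $P'$ cannot be listed in time polynomial in the size of the input and the output.*

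*Proof.* A nonconstant cut that defines no facet is a nonnegative combination of the constant $1$ and of linearly independent facet-defining cuts, none of which is a multiple of it. By Proposition 1 these cuts have polynomial size, and being a cut can be checked by linear programming. So the first problem is in coNP.

Let $P=\{s\in\mathbb R^n\mid s\ge0\}$. Let $\mathcal L$ be generated by the constant $1$, the functions $y^Ts$ with $y\in Y$, and

$$f_0=\mathbf 1^Ts-\tfrac12.$$

Since $2\cdot\mathbf 1\in Y$ and $\mathbf 1\notin Y$, the constant members of $\mathcal L$ are the integers. The cuts violated by the apex are the functions $f_0+y^Ts$ with $y\in Y$ and $y\ge-\mathbf 1$. The choice $y=q^i$ gives $s_i\ge1/(6n)$.

Suppose that there is no witness. Then every nonzero such $y$ has $\mathbf 1^T(y+\mathbf 1)\ge3n$, and its cut follows from these $n$ bounds. Hence

$$P'=\{s\mid\mathbf 1^Ts\ge\tfrac12,\ s_i\ge\tfrac1{6n}\text{ for all }i\}.$$

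This polyhedron has exactly $n+1$ facets, and $f_0$ defines one of them.

If $y$ is a witness, then $f_0$ is the average of the cuts $f_0\pm y^Ts$, which are not multiples of $f_0$. So $f_0$ defines no facet. This proves the first assertion.

For the second, run a listing algorithm for the time it would need to output the $n+1$ facets above. The instance is unsatisfiable if and only if the algorithm stops within this time and lists $f_0$. $\square$

Taking $k=n+1$, the same instances show that $k$ cannot be part of the input in Corollary 9, unless $\mathsf P=\mathsf{NP}$.

### 5.3 One more inequality

A simplex is a simplicial cone with one further inequality. This is enough to make Theorem 3 fail.

**Theorem 14.** *Given a rational simplex $P$ and a nonintegral vertex $v$, it is NP-hard to find a facet of $P'$ that cuts off $v$. This holds even if $P'$ is full-dimensional.*

*Proof.* We work in the variables $(s,\eta)\in\mathbb R^n\times\mathbb R$. The integral functions are

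$$f=\delta+y^Ts+a\eta,\qquad\delta,a\in\mathbb Z,\quad y\in Y,\quad a\equiv\varphi(y)\pmod{3n}.$$

Let $P$ be the simplex with the vertices

$$v=\big(0,-\tfrac1{4n}\big),\qquad w=(0,1),\qquad\big(\tfrac12e_i,0\big)\quad(i=1,\dots,n).$$

It contains the origin, so every cut has $\delta\ge0$. A function with $\delta=0$ is a cut if and only if $y\ge-\mathbf 1$ and $0\le a<4n$. In particular $h=3n\eta$ is a cut, and $h(v)=-3/4$. The functions $(q^i)^Ts$ are cuts too, because $\varphi(q^i)\equiv0\pmod{3n}$.

We first show that $P'$ is full-dimensional. Take a finite description of $P'$ by nonzero cuts, and consider the point $(\tau^2\mathbf 1,\tau)$ for small $\tau>0$. Cuts with $\delta\ge1$, and cuts with $\delta=0$ and $a>0$, are positive at this point. If $\delta=a=0$, then $y\neq0$ and $\varphi(y)\equiv0\pmod{3n}$, so $y$ is not a witness. Proposition 12 gives $\mathbf 1^Ty>0$, and the cut is again positive. Thus the point is interior to $P'$.

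Now let $f$ be a cut that defines a facet of $P'$, cuts off $v$, and is not a multiple of $h$. From $f(v)<0$ we get $a>4n\delta\ge0$. If $a\ge3n$, then $f-h$ is a cut, as one checks at the vertices of $P$. The decomposition $f=h+(f-h)$ would then make $f$ a multiple of $h$. Therefore

$$0<a<3n,\qquad\delta=0,\qquad y\ge-\mathbf 1,\qquad y\ne0,$$

where the last statement follows from $a\equiv\varphi(y)$.

If there is no witness, then Proposition 12 writes $f$ as a nonnegative combination of the cuts $(q^i)^Ts$ plus a positive multiple of $h$. This again makes $f$ a multiple of $h$, a contradiction. Since $v\notin P'$, the function $h$ then defines the only facet that cuts off $v$.

If there is a witness, choose one with $\varphi(y)=2$. Then

$$h=\big(y^Ts+2\eta\big)+\big(-y^Ts+(3n-2)\eta\big)$$

is a sum of two cuts that are not multiples of $h$. So $h$ defines no facet.

Any facet that cuts off $v$ therefore decides the instance. $\square$

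*Remark 15.* In this construction, the edge $F$ of $P$ between $v$ and $w$ has a one-dimensional closure, namely the segment from the origin to $w$. The function $\eta$ defines a facet of $F'$. The facets of $P'$ that restrict to a positive multiple of $\eta$ are exactly those that cut off $v$. Hence lifting is NP-hard if only the closures of the first and the last face are assumed to have full dimension. Unless $\mathsf P=\mathsf{NP}$, the hypothesis on the intermediate faces in Theorem 7 cannot be dropped.
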